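# Removing Tokenization Bias Without Token Probabilities: Lower Bounds and an Exact Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

A tokenized language model gives biased predictions when a prompt is encoded and passed to it directly. Phan et al. (2024) removed this bias exactly by reading the model's next-token probabilities. We study what the correction costs when the model returns only sampled tokens. We assume that the tokenizer is known and that the model emits only valid encodings, and we average over length-$n$ prompts drawn from the model. For vocabularies of $V$ tokens of bounded length, the worst-case number of samples over tokenizers and models is $\Theta(V)$ for maximum prefix encoding, $V\min(n,V)$ up to a factor $O(\log V)$ for byte-pair encoding, and $\Theta(n^2V)$ for Unigram tokenization. The lower bounds use tokens of length at most two and apply to adaptive algorithms with total variation error $10^{-3}$. The upper bounds come from one algorithm with zero error. Rejection sampling needs exponentially many samples on our hard Unigram instances.

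## 1. Introduction

Language models (LMs) read tokens, while their users write strings. Encoding a prompt places a token boundary at its end, and that boundary carries information about the characters that follow. Phan et al. (2024) identified the resulting sampling bias and corrected it for maximum prefix encoding (MPE) and byte-pair encoding (BPE). Later work made the correction faster and more general (Vieira et al., 2024; Phan et al., 2025a; Hayase et al., 2025; Snæbjarnarson et al., 2026a).

These corrections add and multiply numerical token probabilities, which a model behind a sampling interface does not reveal. Two substitutes are immediate. One can generate text until it happens to begin with the prompt, which is exact but can take exponentially long. One can also replace probabilities by observed frequencies, which introduces a new bias through the normalization.

We ask how far the correction can be carried with samples alone. The answer separates three standard tokenizers: the cost is constant in the prompt length for MPE, linear for BPE until $n$ reaches $V$, and quadratic for Unigram. The table gives the worst case over tokenizers and models when the maximum token length is a fixed constant, at least two. Sample counts are averaged over prompts drawn from a model that emits only valid encodings.

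| Tokenizer | Runs that suffice with probabilities | Samples needed, error $10^{-3}$ | Samples that suffice, error $0$ |
|---|---|---|---|
| MPE | $O(1)$ | $\Omega(V)$ | $O(V)$ |
| BPE | $O(\min(n,V))$ | $\Omega(V\min(n,V))$ | $O(V\min(n,V)\log V)$ |
| Unigram | $n+1$ | $\Omega(n^2V)$ | $O(n^2V)$ |

Our contributions are the last two columns:

- We prove lower bounds for all three tokenizers (Theorem 2.2). In particular, no algorithm using only samples has a cost linear in $n$ for every Unigram tokenizer, even with a fixed vocabulary size.
- We give an exact sampler based on a leave-one-out acceptance test (Algorithm 1). It needs no prior bounds on the model's probabilities.
- We show that this sampler matches the lower bounds, up to a logarithm for BPE (Theorem 4.2). Its $O(n^2V)$ bound holds for any token length and every tokenizer whose valid encodings are closed under prefixes.

## 2. Problem Setup

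We fix the access model, then state the lower bounds.

### 2.1 Notations and Setup

**Strings.** Strings are over a finite alphabet $\mathcal A$, and $x_i^j=x_i\cdots x_j$. Position $i$ lies just after the $i$-th character. An *extension* of $x$ is any string that begins with $x$, including $x$ itself.

**Tokenizers.** The vocabulary $\mathcal V$ consists of nonempty strings, including all single characters, and a token EOS. We treat EOS as an extra character that occurs in no other token. Let $V=|\mathcal V|$, and let $M$ be the maximum token length.

A tokenizer cuts each string $y$ into a token list $\mathrm{encode}(y)$. Its *boundaries* are the cut positions together with $0$ and $|y|$. A list is *valid* if it is the encoding of its concatenation. The tokenizer is *prefix-stable* if every prefix of a valid list is valid. We consider three families, without pretokenization.

- **MPE** repeatedly removes the longest token that is a prefix of the remaining string.
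- **BPE** has an ordered list of merges $(u_j,v_j)$, $1\le j\le m$, producing distinct tokens $s_j=u_jv_j$. Pass $j$ applies merge $j$ from left to right.
- **Unigram** (Kudo, 2018) maximizes a sum of token scores. Ties go to the longest last token, then the longest preceding token, and so on.

MPE and BPE are prefix-stable (Phan et al., 2024, Corollaries B.3 and H.3). So is Unigram, since improving a prefix would improve the whole list.

**Tokenized LMs.** A model assigns to every valid list $c$ a distribution $P(\cdot\mid c)$, supported on EOS and the tokens $t$ for which $ct$ is valid. Phan et al. (2024) make the same validity assumption. Generation starts from the empty list and stops at EOS. We write $P(c)$ for the probability that the generated list begins with $c$, and $P(x)$ for the probability that the generated text begins with $x$.

### 2.2 Bias Removal from Samples

**Definition 2.1 (Error and Cost).** A *query* names a valid list $c$ and receives an independent draw from $P(\cdot\mid c)$. An algorithm knows the tokenizer but not $P$. Given $x\in\mathcal A^n$ with $P(x)>0$, it makes adaptive queries and outputs a character or EOS. If $\mu_x$ is the law of its output, then

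$$
\mathrm{error}=\sum_x P(x)\,d_{\rm TV}\big(\mu_x,\;P(x_{n+1}=\cdot\mid x)\big),
\qquad
\mathrm{cost}=\sum_x P(x)\,\mathbb E[\text{number of queries on }x].
$$

The algorithm is *exact* if its error is zero for every model.

**Example.** Suppose a tokenizer pairs characters from the right, so that `#abcd` becomes `#|ab|cd` and `#abcde` becomes `#a|bc|de`. A prompt of length $n$ then has two explanations that share no interior boundary. The next character depends on the ratio of their probabilities, and each is a product of about $n/2$ factors.

If the factors are near $1/K$, perturbing each by a relative amount $1/\sqrt n$ changes the ratio by a constant factor. Detecting one such perturbation takes about $nK$ samples, which suggests a total of $n^2K$. Unigram realizes this example with about $K$ tokens, and BPE with about $nK$ tokens.

**Theorem 2.2 (Lower Bounds).** Let $n\ge3$ and $V\ge24$. Each family below contains a tokenizer with at most $V$ tokens, all of length at most two, with the following property. Every algorithm whose error is at most $10^{-3}$ for all models has, for some model, cost

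1. $\Omega(V)$ for MPE;
2. $\Omega(V\min(n,V))$ for BPE;
3. $\Omega(n^2V)$ for Unigram.

The implied constants are absolute.

*Proof.* See Appendix B.

**Remark 1.** The bounds persist if one query returns an entire sampled continuation. Averaging over prompts is necessary: on individual rare prompts, no bound in terms of $n$ and $V$ exists. Finally, rejection sampling needs at least $2^{n-1}$ attempts on average on the Unigram instances, and on the BPE instances when $V\ge8n$. Appendix B.4 proves these statements.

## 3. Removing the Bias with Samples

We first express the corrected distribution as a distribution over paths. We then sample a path without evaluating its weight. The tokenizer is prefix-stable from here on.

### 3.1 Refactoring

Fix a prompt $x=x_1^n$ and put $c_i=\mathrm{encode}(x_1^i)$.

**Definition 3.1 (Frame).** A set $I\subseteq\{0,\dots,n\}$ with least element $r$ is a *frame* for $x$ if the encoding of every extension of $x$ has a boundary at $r$, and all its boundaries in $[r,n]$ belong to $I$.

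The set $\{0,\dots,n\}$ is always a frame, and every frame contains $n$. Following the Pass and Branch steps of Phan et al. (2024), we give each node $i\in I$ two kinds of outgoing edges.

- A **pass edge** leads to $j\in I$ if $c_j$ is $c_i$ followed by the single token $x_{i+1}^j$. That token *matches* the edge.
- A **branch edge** exists if some token has $x_{i+1}^n$ as a proper prefix. All such tokens match it. At $i=n$, every token matches it, including EOS.

A token matches at most one edge out of a node. A *path* starts at $r$, follows pass edges, and ends with a branch edge. At least one path exists, namely the one along $\mathrm{encode}(x)$. For edge weights $\theta$, define

$$
Z(\theta)=\sum_{\text{paths }\pi}\ \prod_{e\in\pi}\theta_e .
$$

One backward sweep over $I$ evaluates $Z$.

For an edge $e$ out of $i$, let $p_e$ be the probability that a draw from $P(\cdot\mid c_i)$ matches $e$. An *outcome* is a pair $(i,t)$ in which $i$ is reachable from $r$ and $t$ matches the branch edge of $i$. The route from $r$ to $i$ is unique, and we set

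$$
w(i,t)=P(t\mid c_i)\prod_{e\text{ on the route from }r\text{ to }i}p_e .
$$

These weights sum to $Z(p)$.

**Proposition 3.2 (Cover Identity).** We have $P(x)=P(c_r)Z(p)$. If $P(x)>0$, then conditional on the text beginning with $x$, the generated list begins with $c_it$ with probability $w(i,t)/Z(p)$.

*Proof.* See Appendix C.

This is the identity of Phan et al. (2024) in our notation. With probabilities available, $|I|$ model runs evaluate it. With samples, our task is to draw an outcome proportionally to $w$. The token $t$ then contains the next character, and ordinary generation from $c_it$ gives an unbiased continuation.

### 3.2 Leave-One-Out Correction Algorithm

Given positive integers $T=(T_i)_{i\in I}$, we write $N/T$ for the vector that divides $N_e$ by $T_i$, where $i$ is the node that $e$ leaves. We read $1/T$ in the same way.

**Algorithm 1 (One round of Leave-One-Out Correction).**

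1. For each $i\in I$, draw $T_i$ tokens from $P(\cdot\mid c_i)$. Let $N_e$ count the draws at $i$ that match the outgoing edge $e$.
2. If $Z(N/T)=0$, fail.
3. Choose a path $\pi$ with probability proportional to $\prod_{e\in\pi}(N/T)_e$.
4. At each node of $\pi$, select uniformly one draw that matches the edge taken by $\pi$. At each other node, select uniformly one of all its draws.
5. Let $N'$ be the counts among the unselected draws. With probability
$$
\frac{Z(N/T)}{Z((N'+1)/T)},
$$
return the last node of $\pi$ and the draw selected there. Otherwise fail.

The ratio is at most one because $N'_e+1\ge N_e$ for every edge.

**Proposition 3.3 (Exactness).** Suppose $P(x)>0$. There is $\gamma>0$, independent of the outcome, such that Algorithm 1 returns $(i,t)$ with probability $\gamma\,w(i,t)$. Its success probability is at least $Z(p)/Z(p+1/T)$.

*Proof.* See Appendix C.

Step 3 divides by a normalizer that depends on the selected draws, and this dependence causes the plug-in bias. Step 5 exchanges that normalizer for one that depends only on the unselected draws.

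The full algorithm, LOC, takes positive integer *budgets* $\beta_i$. It runs fresh rounds with $T_i=2^h\beta_i$ for $h=0,1,2,\dots$ until one succeeds.

## 4. Cost of the Correction

Adding $1/T_i$ to the edge weights can change $Z$ greatly on a single prompt. Summed over prompts, however, it adds only $V/T_i$ mass at each step. The next proposition uses this observation.

For $i\le n$, an *$i$-step* is one of the following:

- a pass step, which is a token other than EOS of length at most $n-i$;
- a branch step, which is a string of length $n-i$ that is a proper prefix of some token.

Steps do not depend on $x$, and each edge out of $i$ is labelled by an $i$-step. Each token matches at most one $i$-step. Hence there are at most $V$ of them, and their model probabilities after any context sum to at most one.

**Proposition 4.1 (Average Cost).** Suppose every $x\in\mathcal A^n$ is assigned a frame inside $(n-\ell,n]$ and budgets with $\sum_i\beta_i\le B$. Suppose also that there are $\kappa\ge1$ and a nonnegative function $\nu$, not depending on $x$, such that:

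1. $1/\beta_i\le\nu(c_i,z)$ whenever an edge out of $i$ has label $z$;
2. $\sum_z\nu(c,z)\le\kappa$ for every valid list $c$ spelling $i\le n$ characters, where $z$ ranges over $i$-steps.

Then LOC is exact and has cost at most $69\,B\ell\kappa$ for every model.

*Proof.* See Appendix D.

**Theorem 4.2 (Upper Bounds).** For $n\ge1$, with frames and budgets computed from the tokenizer and the prompt, LOC is exact and its cost is at most

1. $69(n+1)^2V$ for every prefix-stable tokenizer, including Unigram;
2. $69M^2V$ for MPE;
3. $O\big(M^4\,V\min(n,MV)\log(MV)\big)$ for BPE.

*Proof.* See Appendix D for the first two bounds and Appendix E for the third.

Equal budgets suffice for the first two bounds. For BPE, uncertainty travels leftward through merges of increasing index. We give a node a large budget only when the nearby merge indices are far apart, which cannot happen at many nodes.

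## 5. Conclusion

For a known prefix-stable tokenizer and a model that emits valid encodings, tokenization bias can be removed exactly from samples, at polynomial average cost. For bounded token length, the worst-case cost is determined up to constants for MPE and Unigram, and up to $O(\log V)$ for BPE. Allowing error $10^{-3}$ saves at most these factors.

We have not removed the logarithm for BPE or determined the best dependence on $M$. Our hard tokenizers are constructed rather than trained, and their alphabets grow with $V$. The cost on trained models may therefore be much lower, and we have not measured it.

## A. Related Work

**Tokenization Bias.** The cover identity and its split into pass and branch terms are due to Phan et al. (2024). Vieira et al. (2024) also treat models that emit invalid encodings. Hayase et al. (2025) organize valid covers as a tree with a fixed trunk, which corresponds to our frames. Phan et al. (2025b) and Snæbjarnarson et al. (2026a) convert models to other units, and Snæbjarnarson et al. (2026b) estimate prefix probabilities without bias by stochastic pruning. These methods evaluate token probabilities. We know of no earlier lower bound, or polynomial-cost exact method, for removing tokenization bias from samples.

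**Access to Language Models.** Price et al. (2026) compare probability access and sample access for estimating total variation distance. Rege (2026) compares forms of access for post-training. Our lower bounds use the hypercube-of-perturbations method of Assouad (1983).

**Related Algorithms.** Exact simulation from coins of unknown bias is the Bernoulli factory problem (Keane and O'Brien, 1994). The Bernoulli race of Dughmi et al. (2017) samples proportionally to unknown weights, but on whole paths its cost scales with the inverse of their total weight. Morina et al. (2022) treat general rational functions, and Niazadeh et al. (2023) sample combinatorial objects with prescribed marginals.

Closer to our setting, Lee et al. (2014) sample hidden Markov paths exactly under regularity assumptions. Blanchet et al. (2026) sample paths with unknown edge weights through linear factories. A linear factory requires a promised bound on the unknown bias, which Algorithm 1 does not. Correcting a proposal by an estimated normalizer is the idea behind pseudo-marginal methods (Andrieu and Roberts, 2009). Our leave-one-out test makes that correction in one round, without a Markov chain.

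Lemma E.1 follows the BPE lookahead argument of Berglund and van der Merwe (2023), and also records the merge indices.

## B. Proof of Theorem 2.2

### B.1 An Information Bound

**Lemma B.1.** Let $\sigma_1,\dots,\sigma_L$ be independent uniform signs, let $S=L^{-1/2}\sum_i\sigma_i$, and let $0<\eta<1$. A randomized algorithm adaptively probes indices. Independently on each probe of $i$, it sees nothing with probability $1-\lambda$. Otherwise it sees a sign $\xi$ with $\Pr(\xi=\sigma_i\mid\sigma)=(1+\eta)/2$.

Suppose it makes $q$ probes in expectation and outputs a bit $Y$. If $f:\{\pm1\}^L\to[0,1]$ satisfies $\mathbb E\,|\Pr(Y=1\mid\sigma)-f(\sigma)|\le\varepsilon$, then

$$
\mathbb E[fS]\le\sqrt\varepsilon+\frac\eta2\sqrt{\frac{\lambda q}{L}} .
$$

*Proof.* We may assume $q<\infty$. The likelihood of a history, including the algorithm's coins, factors over the indices. The signs are therefore independent given the history.

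Let $\bar\sigma_i$ be the posterior mean of $\sigma_i$. A probe of $i$ changes only this mean. If its current value is $u$ and a sign is seen, that sign equals $\xi$ with probability $(1+\eta u\xi)/2$, and the new mean is $(u+\eta\xi)/(1+\eta u\xi)$. The expected squared increment of one probe is thus

$$
\lambda\,\frac{\eta^2(1-u^2)^2}{1-\eta^2u^2}\le\lambda\eta^2 .
$$

The means are bounded martingales started at zero, so at termination $\sum_i\mathbb E\bar\sigma_i^2\le\lambda\eta^2q$. For $i\ne j$, conditional independence gives $\mathbb E[\bar\sigma_i\bar\sigma_j]=\mathbb E[\sigma_i\sigma_j]=0$. By Cauchy–Schwarz,

$$
\mathbb E[YS]=\mathbb E\Big[(Y-\tfrac12)\,L^{-1/2}\sum_i\bar\sigma_i\Big]\le\frac\eta2\sqrt{\frac{\lambda q}{L}} .
$$

Finally, put $g=\Pr(Y=1\mid\sigma)$. Then $\mathbb E[gS]=\mathbb E[YS]$. Since $\mathbb ES^2=1$ and $|f-g|\le1$, we have $\mathbb E[(f-g)S]\le\sqrt\varepsilon$. ∎

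Below, $Q$ is the supremum over models of the cost of an algorithm whose error is always at most $10^{-3}$.

### B.2 MPE

Put $K=\lfloor(V-2)/2\rfloor$. The tokens are the letters $a_1,\dots,a_K,b$, the pairs $a_jb$, and EOS. Choose independent uniform signs $\sigma^{(j)}$.

The model emits $b$ exactly $n-1$ times. It then emits $a_j$ with probability $(1+\sigma^{(j)}/2)/(2K)$, or $a_jb$ with probability $(1-\sigma^{(j)}/2)/(2K)$. In every other context it emits EOS. All generated lists are valid.

The prompt is $b^{n-1}a_j$ with $j$ uniform. Its next symbol is EOS with probability $f=(1+\sigma/2)/2$, where $\sigma=\sigma^{(j)}$. Treat $j$ and the other signs as the algorithm's own randomness, and let $Y$ indicate that it outputs EOS.

Only a query after the $n-1$ initial tokens depends on $\sigma$. It is a probe with $L=1$, $\lambda=1/K$ and $\eta=1/2$. Lemma B.1 gives

$$
\tfrac14\le\sqrt{10^{-3}}+\tfrac14\sqrt{Q/K},
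$$

so $Q\ge K/2=\Omega(V)$.

### B.3 BPE and Unigram

Let $k\ge2$ be even and put $K=k^2$. Take sets of letters $\mathcal A_1=\{\#\}$ and $\mathcal A_2,\dots,\mathcal A_{n+1}$, the latter of size $k$. Suppose for now that the tokenizer has the following property:

$(*)$ Every string in $\mathcal A_1\times\dots\times\mathcal A_j$, for $j\le n+1$, is cut into pairs from the right. The first character stands alone when $j$ is odd.

**The models.** The first token is $\#$ with probability $1/2$. Otherwise it is $\#a$, with $a\in\mathcal A_2$ uniform. The model then emits pairs from the appropriate sets until the length is $n$ or $n+1$, according to parity. Call these two cases *short* and *long*. In all other contexts the model emits EOS. By $(*)$, all generated lists are valid.

In the long case, each pair after the first token is uniform over its $K$ possibilities. In the short case there are $L=\lceil n/2\rceil-1\ge n/4$ such pairs. At each context $c$ that precedes one of them, group the $K$ possibilities into fixed couples $\{t,t'\}$. Independently for each context and couple, choose a uniform sign $\sigma(c,t)=-\sigma(c,t')$, and set

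$$
P(t\mid c)=\frac{1+\eta\,\sigma(c,t)}{K},\qquad \eta=\frac1{2\sqrt L}.
$$

Let $X=\mathcal A_1\times\dots\times\mathcal A_n$. The short encoding of $x\in X$ meets $L$ distinct contexts $C_1,\dots,C_L$, with signs $\sigma_1,\dots,\sigma_L$. Writing $\Lambda=\prod_i(1+\eta\sigma_i)$, we have

$$
P(x)=\frac{1+\Lambda}{2|X|},\qquad P(\mathrm{EOS}\mid x)=f(\sigma):=\frac{\Lambda}{1+\Lambda}.
$$

**Reduction to Lemma B.1.** Since $P(x)\ge1/(2|X|)$, on a uniform prompt in $X$ the algorithm has average error at most $0.002$ and makes at most $2Q$ queries on average. Draw this prompt independently of the signs. Treat it, and the signs of all couples it does not meet, as the algorithm's own randomness.

A query at $C_i$ lands in the relevant couple with probability $2/K$. It then equals the prompt's token with probability $(1+\eta\sigma_i)/2$. Every other answer can be simulated without knowing $\sigma_1,\dots,\sigma_L$. Lemma B.1, with $\lambda=2/K$ and $q\le2Q$, yields

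$$
\mathbb E[fS]\le\sqrt{0.002}+\frac12\sqrt{\frac{Q}{KL^2}} .\tag{1}
$$

**The correlation is large.** Fix $i$ and let $R=\prod_{j\ne i}(1+\eta\sigma_j)$. Changing $\sigma_i$ from $-1$ to $1$ increases $f$ by

$$
\frac{2\eta R}{(1+R)^2-\eta^2R^2}\ \ge\ \frac{2\eta R}{(1+R)^2}\ \ge\ \frac\eta2\big(1-(R-1)^2\big).
$$

The last step uses $R/(1+R)^2=\frac14-\frac{(R-1)^2}{4(1+R)^2}$. Moreover,

$$
\mathbb E(R-1)^2=(1+\eta^2)^{L-1}-1\le e^{1/4}-1 .
$$

Thus $\mathbb E[f\sigma_i]\ge\eta(2-e^{1/4})/4$, and $\mathbb E[fS]\ge(2-e^{1/4})/8>0.0894$. Together with (1), this gives

$$
Q\ge KL^2/130 .\tag{2}
$$

**Realizing $(*)$ with Unigram.** Let $\mathcal A_2=\dots=\mathcal A_{n+1}$ be one set of $k$ letters other than $\#$. The tokens are these letters, their pairs, $\#$, the pairs $\#a$, and EOS. There are $k^2+2k+2\le3k^2$ tokens.

Give $\#$ score $-1/2$ and every other token score $-1$. A positive rescaling makes these scores log-probabilities. For the strings in $(*)$, the best segmentation has the fewest tokens and, when the length is odd, leaves $\#$ alone. It is unique, so tie-breaking plays no role.

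Take the largest even $k$ with $3k^2\le V$. Then $k\ge2$ and $K\ge V/12$, so (2) gives $Q=\Omega(n^2V)$.

**Realizing $(*)$ with BPE.** Put $n'=\min(n,\lfloor V/8\rfloor)\ge3$ and use the construction with $n'$ in place of $n$. Make the sets $\mathcal A_j$ disjoint. List all merges in $\mathcal A_j\times\mathcal A_{j+1}$, for $j=n',n'-1,\dots,1$ in that order. The rightmost pair merges first and blocks the pair overlapping it. Continuing leftward gives $(*)$.

Add a letter $b$ that occurs in no merge, and let the model begin with $n-n'$ copies of it. The number of tokens is

$$
(n'-1)k^2+(n'+1)k+3\le2n'k^2 .
$$

Take the largest even $k$ with $2n'k^2\le V$. Then $k\ge2$ and $K\ge V/(8n')$, so (2) gives $Q=\Omega(n'V)=\Omega(V\min(n,V))$. ∎

### B.4 Proof of Remark 1

**Whole continuations.** Appendix B.3 counts only queries at $C_1,\dots,C_L$. A continuation moves from $C_i$ to $C_{i+1}$ with probability at most $(1+\eta)/K\le3/8$, and cannot return to this chain after leaving it. It therefore contains at most $8/5$ counted queries in expectation. In Appendix B.2 it contains at most one. The lower bounds lose at most a factor two.

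**Rare prompts.** In Appendix B.2, multiply the probabilities of $a_1$ and $a_1b$ by $\delta\in(0,1)$, and give the removed mass to EOS. For the prompt $b^{n-1}a_1$ we now have $\lambda=\delta/K$. Error $10^{-3}$ on this prompt requires at least $K/(2\delta)$ expected queries, which is unbounded as $\delta\to0$.

**Rejection sampling.** Generating until the text begins with $x$ takes $1/P(x)$ attempts in expectation. In Appendix B.3 without padding, the average is $|X|=k^{n-1}\ge2^{n-1}$. ∎

## C. Proofs of Propositions 3.2 and 3.3

**Proposition 3.2.** Suppose the generated text begins with $x$. Let $t$ be the token covering character $n+1$, or EOS if the text equals $x$, and let $t$ start at position $i$. The preceding list is valid and spells $x_1^i$, so it is $c_i$.

The list $c_it$, with EOS omitted, is the encoding of an extension of $x$. By Definition 3.1, it has a boundary at $r\le i$, and its boundaries in $[r,i]$ lie in $I$. By prefix-stability, its prefix ending at such a boundary $j$ is $c_j$. Hence $(i,t)$ is an outcome.

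Conversely, for every outcome, a list beginning with $c_it$ spells a text beginning with $x$. These events are disjoint and have probabilities $P(c_r)w(i,t)$. Summing and normalizing proves both claims. ∎

**Proposition 3.3.** A *selection* $\phi$ chooses the index of one draw at each node. There are $D=\prod_iT_i$ selections. Call $\phi$ *successful* if, starting from $r$, its draws match the successive edges of a path. That path is unique and determines an outcome.

The number of selections that follow a path $\pi$ is $D\prod_{e\in\pi}(N/T)_e$. So there are $D\,Z(N/T)$ successful selections, and Steps 3 and 4 choose one of them uniformly.

Let $N^\phi$ be the counts with the draws of $\phi$ removed. Given all draws, a successful $\phi$ is chosen and accepted with probability

$$
\frac1{D\,Z(N/T)}\cdot\frac{Z(N/T)}{Z((N^\phi+1)/T)}=\frac1{D\,Z((N^\phi+1)/T)} .
$$

The last denominator is always positive because a path exists. Therefore

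$$
\Pr(\text{return }(i,t))=\frac1D\sum_\phi\mathbb E\left[\frac{\mathbf 1\{\phi\text{ is successful with outcome }(i,t)\}}{Z((N^\phi+1)/T)}\right].
$$

For fixed $\phi$, the numerator depends only on the selected draws and has mean $w(i,t)$. The denominator depends only on the other draws, and its law is the same for every $\phi$. The probability is thus $\gamma\,w(i,t)$, where

$$
\gamma=\mathbb E\big[1/Z((N^\phi+1)/T)\big].
$$

A path uses at most one edge out of each node, and draws at different nodes are independent. Also, for $e$ out of $i$, the mean of $(N^\phi_e+1)/T_i$ is $((T_i-1)p_e+1)/T_i\le p_e+1/T_i$. Hence

$$
\mathbb E\,Z((N^\phi+1)/T)\le Z(p+1/T).
$$

Jensen's inequality gives $\gamma\ge1/Z(p+1/T)$. The success probability is $\gamma Z(p)$. ∎

## D. Proof of Proposition 4.1 and the First Two Upper Bounds

**Cost on one prompt.** Expand

$$
Z(p+\delta/\beta)=\sum_{j\ge0}\delta^jZ_j(x).
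$$

Here $Z_0=Z(p)$, and $Z_j$ sums over paths with $j$ marked edges. A marked edge out of $i$ has weight $1/\beta_i$, and an unmarked edge $e$ has weight $p_e$.

For $P(x)>0$, set $\tau(x)=\max_{j\ge1}(Z_j/Z_0)^{1/j}$. If $2^h\ge4\tau$, then

$$
Z(p+2^{-h}/\beta)\le Z_0\sum_{j\ge0}4^{-j}=\tfrac43Z_0 .
$$

By Proposition 3.3, round $h$ then fails with probability at most $1/4$. So LOC terminates almost surely. Each round, conditional on success, has the law in Proposition 3.2, so LOC is exact.

Let $h_0\ge0$ be least with $2^{h_0}\ge4\tau$. Then $2^{h_0}\le1+8\tau$, and the expected number of queries is at most

$$
B\Big(2^{h_0+1}+\sum_{g\ge1}4^{-g}2^{h_0+g}\Big)\le3B(1+8\tau).\tag{3}
$$

**Summing over prompts.** We claim that

$$
\sum_xP(c_r)Z_j(x)\le\binom{\ell}{j}\kappa^j ,\tag{4}
$$

where $c_r$ depends on $x$.

To a prompt and a path, associate the sequence of steps formed by the tokens of $c_r$ followed by the labels of the path. This sequence spells the prompt, so the association is injective. The marked edges start at a $j$-element set $J\subseteq(n-\ell,n]$.

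Fix $J$. Consider all step sequences whose pass steps form a valid list, which end with a branch step, and which start a step at every position of $J$. Weight a step by $\nu$ if it starts in $J$, and by its model probability otherwise. By condition 1, the total weight of these sequences bounds the contribution of $J$ to (4).

From a valid list ending at position $i$, the admissible completions have total weight at most $\kappa^{|J\cap[i,n]|}$. This follows by downward induction on $i$. The possible first steps have total weight at most $\kappa$ if $i\in J$, by condition 2, and at most one otherwise. An admissible step skips no position of $J$, so exactly $|J\cap(i,n]|$ positions of $J$ remain after it.

Taking $i=0$ and summing over $J$ proves (4).

**Averaging $\tau$.** Since $P(x)=P(c_r)Z_0$, inequality (4) gives

$$
\sum_{x:P(x)>0}P(x)\frac{Z_j}{Z_0}\le\frac{(\ell\kappa)^j}{j!}.
$$

Every $u\ge0$ satisfies $u\le1+u^j$, so

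$$
\frac{\tau}{\ell\kappa}\le1+\sum_{j\ge1}\frac{Z_j}{Z_0(\ell\kappa)^j}.
$$

Averaging yields $\sum_xP(x)\tau(x)\le e\,\ell\kappa$. By (3), the cost is at most $3B(1+8e\,\ell\kappa)\le69B\ell\kappa$. ∎

**Theorem 4.2, part 1.** Take $I=\{0,\dots,n\}$, $\beta_i=1$ and $\nu=1$. Then $B=\ell=n+1$ and $\kappa=V$. ∎

**Theorem 4.2, part 2.** Let $r$ be the first boundary of $\mathrm{encode}(x)$ with $r>n-M$. At a boundary $i\le n-M$, the next MPE token is determined by $x_{i+1}^{i+M}$. The encodings of all extensions therefore agree up to $r$, and $\{r,\dots,n\}$ is a frame. With $\beta_i=1$ and $\nu=1$, we may take $B=\ell=M$ and $\kappa=V$. ∎

## E. The Upper Bound for Byte-Pair Encoding

Write $u\sim v$ if one of the two strings is a prefix of the other.

### E.1 Frames

**Lemma E.1.** Every prompt has a frame $n=i_0>i_1>\dots>i_d$, together with merge indices $j_1<\dots<j_d$, such that for $1\le h\le d$,

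$$
i_{h-1}-i_h<M\qquad\text{and}\qquad s_{j_h}\sim x_{i_h+1}^n .
$$

*Proof.* Let $E_j$ be the tokenizer that performs only the first $j$ passes. It is itself a BPE tokenizer, so it is prefix-stable. We build a frame for $E_j$ by induction, starting from $\{n\}$ for $j=0$.

Let $I$, with least element $r$, be the frame for $E_{j-1}$. For every extension $y$ of $x$, the part of $E_{j-1}(y)$ before $r$ is $E_{j-1}(x_1^r)$. Put $r'=r-|u_j|$. Add $r'$ to $I$, with index $j$, exactly when the following three conditions hold:

- (a) $E_{j-1}(x_1^r)$ ends with the token $u_j$;
- (b) $E_j(x_1^r)$ has a boundary at $r'$;
- (c) $s_j\sim x_{r'+1}^n$.

Pass $j$ runs from left to right. Under (a), whether it keeps $r'$ depends only on the tokens before $r$, so the decision is the same for every extension.

If all three conditions hold, every extension keeps $r'$ and has no boundary strictly between $r'$ and $r$. Since passes only delete boundaries, $I\cup\{r'\}$ is a frame for $E_j$.

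Otherwise, pass $j$ deletes $r$ in no extension. Indeed, deleting it would create the token $s_j$ starting at $r'$, which implies (a), (b) and (c). So $I$ remains a frame.

The stated properties follow from (c) and $|u_j|<M$. ∎

As $d\le m<V$, this frame has at most $\min(n+1,V)$ nodes. It lies in $(n-\ell,n]$ for $\ell=\min(n+1,MV)$.

### E.2 Budgets

Let $\omega_j\ge1$ be the number of tokens $t$ with $t\sim s_j$. Put $W_j=\omega_1+\dots+\omega_j$ and $W_0=0$. Each token has at most $M$ nonempty prefixes, so $W_m\le2MV$.

Call a node $i_h$ *inner* if $i_d+M\le i_h\le n-M$. At most $2M$ nodes are not inner, and each of them receives budget $V$.

For an inner node, let $h'$ be the least index with $i_{h'}\le i_h-M$. Then $h<h'\le h+M$, and Lemma E.1 gives $i_{h'}>i_h-2M$. Set

$$
\beta_{i_h}=W_{j_{h'}}-W_{j_h-1}=\sum_{j=j_h}^{j_{h'}}\omega_j .
$$

The indices $j_h$ increase strictly and $h'\le h+M$, so each $\omega_j$ occurs in at most $M+1$ budgets. Hence

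$$
\sum_i\beta_i\le2MV+(M+1)W_m\le6M^2V=:B .
$$

### E.3 Analysis

For a list $c$, let $\mathcal R(c)$ be the set of indices $\rho$ such that $s_\rho$ occurs within the last $2M$ characters spelled by $c$. The merged tokens are distinct and have length at most $M$, so $|\mathcal R(c)|\le2M^2$.

Set $\nu=1/V$ on branch steps. On a pass step $t$, set

$$
\nu(c,t)=\frac1V+\sum_{\rho\in\mathcal R(c)}\ \sum_{j\le\rho:\ s_j\sim t}\frac1{W_\rho-W_{j-1}} .
$$

**Condition 1.** The term $1/V$ covers every node that is not inner. An inner node $i_h$ has no branch edge, because $n-i_h\ge M$.

Let $t$ label one of its pass edges. Both $t$ and $s_{j_h}$ are prefixes of $x_{i_h+1}^n$, so $s_{j_h}\sim t$. Also, $s_{j_{h'}}$ occurs in $x$ starting at position $i_{h'}>i_h-2M$ and ending by position $i_h$. Thus $j_{h'}\in\mathcal R(c_{i_h})$. The term with $\rho=j_{h'}$ and $j=j_h$ equals $1/\beta_{i_h}$.

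**Condition 2.** There are at most $V$ steps, so the terms $1/V$ contribute at most one. For each $\rho$, the remaining terms contribute at most

$$
\sum_{j\le\rho}\frac{\omega_j}{W_\rho-W_{j-1}}
\le\sum_{j\le\rho}\ \sum_{u=W_\rho-W_j+1}^{W_\rho-W_{j-1}}\frac1u
=\sum_{u=1}^{W_\rho}\frac1u
\le1+\ln(2MV).
$$

We may therefore take $\kappa=1+2M^2(1+\ln(2MV))$. Proposition 4.1 now bounds the cost by

$$
69\,B\ell\kappa=O\big(M^4\,V\min(n,MV)\log(MV)\big),
$$

which proves part 3 of Theorem 4.2. ∎
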